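# Learnable Notions of Value in Reactive Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

When an environment reacts to an agent, an expert has to be judged by the future it would bring about, and this requires a notion of value. We ask which notions can be learned with no assumption on the environment. A notion of value is a bounded function of the distribution of future outcomes. The outcome set is finite, and the same function is used at every stage. We call it learnable if, for every finite number of experts, some strategy does asymptotically as well as each expert would do by taking over from the histories actually reached.

We show that if the expectation of a bounded Borel utility is learnable, then the utility agrees with a discounted sum of rewards, up to an error whose absolute value averages to zero along every outcome sequence. The discount factor may depend on the outcome. No additivity, continuity or impatience is assumed, so the theorem covers long-run averages as well. We also show that a weakly continuous notion of value, which need not be an expectation, is learnable if and only if it is exactly an expected discounted sum. A continuous utility that is not a discounted sum already fails with two experts, in one environment known to the agent. Every discounted sum can be learned with expected regret $O(\sqrt T)$.

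**Keywords:** Experts algorithms, reactive environments, value of an expert, regret, discounting.

## 1. Introduction

Many decisions change the conditions under which later decisions are made. A retailer who runs frequent sales teaches customers to wait for them. A negotiator who concedes today meets higher demands tomorrow. If such an agent chooses among several advisers, it must rank them by their lasting consequences. It might use the long-run average reward, the reward over the coming year, the probability of never suffering a large loss, or a mean corrected for risk. This paper asks which of these choices leave the agent with a learning problem that can be solved.

The question comes from de Farias and Megiddo (2006). They observed that ordinary regret ignores the reactions of the environment. They also observed that no algorithm can always match what the best expert would have earned from the first stage, because the environment may demand a password at the outset. Their remedy, the $\tau$-value, credits an expert only with the average reward that it secures after *every* history, at a uniform rate. Later work on policy regret restricts the memory of the environment instead (Arora et al., 2012; Liu et al., 2026). Both kinds of guarantee can be empty when the environment has long memory or irreversible states.

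A third remedy is to evaluate an expert at the histories that the agent actually reaches. At each stage, we compare the value of the agent's own future with the value of the future that would follow if the expert took over. Past mistakes then burden both sides equally. Zinkevich (2005) introduced a criterion of this kind, response regret, and gave algorithms that minimize it. Elelimy et al. (2025) proposed a similar criterion, deviation regret, for continual reinforcement learning, and showed how to estimate it. Both works fix an additive notion of value in advance.

We leave the notion of value open, and show that the requirement of learnability determines its form. Throughout, outcomes come from a finite set and the notion of value does not change over time.

- If the expectation of a bounded Borel utility is learnable, then the utility is asymptotically equal, along every outcome sequence, to a unique discounted sum with outcome-dependent discount factors (Theorem 5).
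- A weakly continuous notion of value is learnable if and only if it is the expectation of such a sum (Theorem 7).
- For continuous utilities, two constant experts and one known environment suffice to exclude everything else (Theorem 8).

The sufficiency half, Theorem 4, is a result of the same type as Zinkevich's. Our main contribution is necessity.

Discounted sums have long been characterized by axioms on preferences (Koopmans, 1960; Epstein, 1983; Pitis, 2019; Bowling et al., 2023). For example, Bowling et al. assume the von Neumann–Morgenstern axioms and an axiom relating preferences before and after a transition. Here the corresponding properties are conclusions. Theorem 5 derives impatience and consistency over time without assuming continuity, and Theorem 7 derives the expected utility form itself.

Two earlier ideas enter the proofs. One is the conflict between an agent's preferences at successive dates, due to Strotz (1955). The other is an environment that outwaits the agent, which Loftin and Oliehoek (2022) used to prove impossibility results for the long-run average reward.

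Section 2 gives the definitions, and Section 3 presents a method for discounted sums. Sections 4, 5 and 6 state the three necessity results. Proofs are in the appendices.

## 2. Notions of Value and Regret

At each stage $t=1,2,\dots$, the agent chooses an action $a_t$ from a finite set $\mathcal A$. It then observes an outcome $x_t$ in a finite set $X$, with $|X|\ge2$. An outcome may be a reward, or any record of what the agent cares about. The history before stage $t$ is $h_t=(a_1,x_1,\dots,a_{t-1},x_{t-1})$.

A *strategy* maps each history to a distribution over $\mathcal A$. An *environment* is an arbitrary map from pairs $(h_t,a_t)$ to distributions over $X$. Each expert $e\in\{1,\dots,r\}$ is a strategy $\sigma_e$.

Elements of $\Omega=X^{\mathbb N}$ are called *streams*, and $\Omega$ has the product topology. For a stream $z$, we write $z_{s:t}=(z_s,\dots,z_t)$ and $z_{t:}=(z_t,z_{t+1},\dots)$. Juxtaposition denotes concatenation. The set of Borel probability measures on $\Omega$ is $\Delta(\Omega)$.

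**Definition 1** *A* notion of value *is a function $W:\Delta(\Omega)\to[0,1]$. The value of a strategy $\sigma$ at a history $h_t$ is*
$$V^\sigma(h_t)=W\big(\text{law of }x_{t:}\text{ when }\sigma\text{ is followed from }h_t\text{ on}\big).$$
*A* utility *is a Borel function $U:\Omega\to[0,1]$. We identify it with the notion of value $W(\nu)=\int U\,d\nu$.*

We abbreviate $V^{\sigma_e}$ to $V^e$. If the agent uses the strategy $\pi$, its regret against expert $e$ is
$$\mathrm{Reg}_T(e)=\mathrm E\sum_{t=1}^T\big[V^e(h_t)-V^\pi(h_t)\big],$$
where the histories are generated by $\pi$ and the environment. For a utility that depends only on the first outcome, this is ordinary expected regret.

**Definition 2** *Let $\mathcal A=\{1,\dots,r\}$, and let expert $e$ always recommend action $e$. A strategy is* consistent *if $\limsup_T \mathrm{Reg}_T(e)/T\le0$ for every $e$ and every environment. A notion of value is* learnable *if a consistent strategy exists for every $r\ge2$.*

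This requirement is deliberately weak. It involves only constant experts, concerns only expectations, and asks for no rate of convergence. In particular, a single fatal mistake does not violate it, because the experts are afterwards evaluated in the damaged environment too.

**Definition 3** *A* discounted sum *is a function*
$$D(y)=\sum_{j\ge1}\gamma(y_1)\cdots\gamma(y_{j-1})\,u(y_j),$$
*where $u:X\to\mathbb R$ and $\gamma:X\to[0,1)$.*

A discounted sum is continuous, and it satisfies
$$D(xy)=u(x)+\gamma(x)D(y)\qquad(x\in X,\ y\in\Omega).\tag{1}$$

## 3. A Method for Discounted Sums

Let the utility be a discounted sum $D$. If $D$ is constant, there is nothing to learn. Otherwise we rescale it to have minimum $0$ and maximum $1$. This preserves $\gamma$, and a positive upper bound on the rescaled regret also bounds the original regret. Put
$$\ell(x)=1-u(x)-\gamma(x),\qquad H=\frac1{1-\max_x\gamma(x)}.$$

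The method combines exponential weights with importance sampling, as in Auer et al. (2002). Its register $F_e$ is the follow-on trace of Sutton et al. (2016).

**The method, with parameter $\eta>0$.** Start with $F_e=G_e=L_e=0$ for all $e$. At stage $t$:

1. Let $\lambda_t$ be the distribution over experts proportional to $\exp(-\eta L_e)$. Add $1$ to $F_e$ and $\lambda_t(e)$ to $G_e$.
2. Draw $a_t$ from $p_t=\sum_eG_e\sigma_e(h_t)/\sum_eG_e$, and observe $x_t$.
3. Multiply $F_e$ and $G_e$ by $\rho_t(e)=\sigma_e(h_t)(a_t)/p_t(a_t)$. Then add $F_e\,\ell(x_t)$ to $L_e$.
4. Multiply $F_e$ and $G_e$ by $\gamma(x_t)$.

**Theorem 4** *Let the utility be a discounted sum. For any $r\ge2$ experts, constant or not, any environment, and all $e$ and $T$,*
$$\mathrm{Reg}_T(e)\le\frac{\ln r}{\eta}+\eta HrT+H.$$
*If the method is restarted at each stage $2^j$ with $\eta=\sqrt{\ln r/(Hr2^j)}$, then*
$$\mathrm{Reg}_T(e)\le7\sqrt{HrT\ln r}+H(1+\log_2T).$$
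*In particular, the utility is learnable.*

This guarantee implies one in terms of $\tau$-values. Let $\gamma$ be constant, and let $u=(1-\gamma)R$ for a reward function $R:X\to[0,1]$. Suppose that after every history, and for every $s$, expert $e$ earns an expected average reward of at least $v-c/s^\tau$ over $s$ stages, where $0<\tau\le1$. Summation by parts and Jensen's inequality give $V^e\ge v-c(1-\gamma)^\tau$ at every history. The expected average reward of the restarted method is therefore at least $v-c(1-\gamma)^\tau-o(1)$.

## 4. Values Based on Expected Utility

Our first necessity result assumes nothing about the utility beyond boundedness and measurability.

**Theorem 5** *If a utility $U$ is learnable, then there is a unique discounted sum $D$ such that*
$$\lim_{T\to\infty}\frac1T\sum_{t=1}^T\big|U(z_{t:})-D(z_{t:})\big|=0\qquad\text{for every stream }z.\tag{2}$$

Call two utilities *asymptotically equal* if they satisfy (2). By Theorems 4 and 5, a class of asymptotically equal utilities has a learnable member if and only if it contains a discounted sum. For two important families, the error term disappears.

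**Corollary 6**

*(i) A continuous utility is learnable if and only if it is a discounted sum.*

*(ii) A utility with $U(xy)=U(y)$ for all $x$ and $y$ is learnable if and only if it is constant.*

Part (ii) excludes the upper and lower long-run averages of any nonconstant reward. It also excludes every other nontrivial utility that ignores finite prefixes, such as the indicator that some outcome occurs infinitely often.

Part (i) excludes the average of a nonconstant reward over the next $s\ge2$ stages. For this utility, $U(y)$ depends on $y_s$ and $U(xy)$ does not. Equation (1) would thus force $\gamma\equiv0$, and hence $s=1$. These finite averages are the quantities from which the $\tau$-value is built.

In general, the error term in (2) cannot be removed.

**Example 1** *Fix a stream $z$ that is not periodic. Let $U(z)=0$, and let $U=1$ elsewhere. Any stream has at most one suffix equal to $z$, so every strategy has regret at most $1$. Thus $U$ is learnable, although it is not a discounted sum.*

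We do not determine exactly which members of the class of a given discounted sum are learnable.

## 5. Values That Are Sensitive to Risk

We now drop the assumption that the value is an expectation. Instead, we assume that it is continuous in the weak topology of $\Delta(\Omega)$.

**Theorem 7** *A weakly continuous notion of value $W$ is learnable if and only if there is a discounted sum $D$ such that $W(\nu)=\int D\,d\nu$ for all $\nu$.*

The reason is that the agent cannot distinguish a coin tossed now from a coin tossed in advance and kept secret. A value that is not an expectation does distinguish them.

**Example 2** *Let $D$ be a nonconstant discounted sum. Its mean minus a positive multiple of its variance is weakly continuous in $\nu$, but not affine. The same holds for its conditional value at risk at any level in $(0,1)$. Neither criterion, rescaled to $[0,1]$, is learnable.*

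The next example shows that the hypotheses of Theorems 5 and 7 cannot both be dropped.

**Example 3** *Let $W(\nu)$ be the largest first-stage reward that has positive probability under $\nu$. The strategy that always randomizes uniformly has $V^\pi\ge V^e$ at every history, so $W$ is learnable.*

## 6. The Case of Two Experts

The proofs of Theorems 5 and 7 use many experts, and environments that the agent does not know. For continuous utilities, neither is needed.

**Theorem 8** *Let $U$ be a continuous utility that is not a discounted sum. Let there be two actions, and consider the two constant experts. There exist an environment and a constant $c>0$ such that every strategy satisfies*
$$\liminf_{T\to\infty}\frac1T\max_e\mathrm{Reg}_T(e)\ge c.$$

For a continuous utility there are therefore only two possibilities. Either regret $O(\sqrt T)$ is attainable against any finite set of experts, uniformly over environments, or regret is linear against two constant experts in a known environment.

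Without continuity, consistency against two constant experts does not imply (2).

**Example 4** *Fix a stream $z$ that is not eventually periodic. Let $U(y)=(1+(-1)^{i-j})/2$ if $y_{i:}=z_{j:}$ for some $i$ and $j$, and let $U(y)=1/2$ otherwise. Then $U(y)+U(y_{2:})=1$ for all $y$.*

*Let the agent alternate between the two actions. If $a_t=e$, takeovers by $e$ at stages $t$ and $t+1$ induce the same law of play, so their expected values add up to $1$. The same is true of the agent's own values. Hence the regret is bounded.*

*However, $U=1/2$ outside a countable set. Integrating (2) over uniformly random streams would force $D\equiv1/2$, and then (2) fails along $z$.*

## Appendix A. Proof of Theorem 4

Write $\ell_t=\ell(x_t)$ and $\gamma_t=\gamma(x_t)$. By (1),
$$1-D(xy)=\ell(x)+\gamma(x)\big(1-D(y)\big).\tag{3}$$
Taking $y$ to be a maximizer of $D$ gives $\ell\ge0$. Taking it to be a minimizer gives $\ell+\gamma\le1$.

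For $s\le t$, define
$$Z_{s,t}(e)=\prod_{k=s}^t\rho_k(e)\prod_{k=s}^{t-1}\gamma_k,\qquad \kappa_t=\sum_{s=1}^t\prod_{k=s}^{t-1}\gamma_k\le H.$$
In step 3 of stage $t$, the register $L_e$ increases by $g_t(e)=\ell_t\sum_{s\le t}Z_{s,t}(e)$, and $G_e$ takes the value $G_t(e)=\sum_{s\le t}\lambda_s(e)Z_{s,t}(e)$. By the choice of $p_t$, this step leaves $\sum_eG_e$ unchanged. Induction gives
$$\sum_eG_t(e)=\kappa_t.\tag{4}$$

Every $G_e$ is positive in step 2, so $p_t$ gives positive probability to each action that an expert may recommend. A change of measure, together with (3), yields
$$\mathrm E\Big[\sum_{t=s}^TZ_{s,t}(e)\ell_t\ \Big|\ h_s\Big]\le1-V^e(h_s)\le1.\tag{5}$$
Let $L_T(e)=\sum_{t\le T}g_t(e)$. Summing (5) over $s$ gives
$$\mathrm E\,L_T(e)\le \mathrm E\sum_{s\le T}\big(1-V^e(h_s)\big)\le T.\tag{6}$$
For $s\le k<t$ we have $Z_{s,t}=Z_{s,k}\gamma_kZ_{k+1,t}$. Hence (5) also gives
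$$\mathrm E\Big[\sum_{t=k}^TZ_{s,t}(e)\ell_t\ \Big|\ h_{k+1}\Big]\le Z_{s,k}(e)(\ell_k+\gamma_k)\le Z_{s,k}(e).\tag{7}$$

Let $\Phi_t=\sum_e\exp(-\eta L_t(e))$. By Jensen's inequality,
$$\Phi_{t-1}/\Phi_t=\sum_e\lambda_{t+1}(e)\exp(\eta g_t(e))\ge\exp\big(\eta\langle\lambda_{t+1},g_t\rangle\big).$$
Multiplying over $t$, we obtain for every $e$
$$\sum_{t\le T}\langle\lambda_{t+1},g_t\rangle\le L_T(e)+\frac{\ln r}\eta.\tag{8}$$

Since $\Phi_t$ is nonincreasing, $\lambda_{t+1}(e)\ge\lambda_s(e)\big(1-\eta\sum_{k=s}^tg_k(e)\big)$ for $s\le t$. Together with (4), this gives
$$\sum_{t\le T}\kappa_t\ell_t\le\sum_{t\le T}\langle\lambda_{t+1},g_t\rangle+\eta\sum_e\sum_{k\le T}g_k(e)\sum_{s\le k}\lambda_s(e)\sum_{t=k}^TZ_{s,t}(e)\ell_t.\tag{9}$$
By (7), the last term has expectation at most $\eta\sum_e\sum_k\mathrm E[g_k(e)G_k(e)]$. By (4) and (6), this is at most $\eta HrT$.

Finally, iterating (3) up to stage $T$ gives
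$$\mathrm E\sum_{s\le T}\big(1-V^\pi(h_s)\big)=\mathrm E\sum_{s\le T}\big(1-D(x_{s:})\big)\le\mathrm E\sum_{t\le T}\kappa_t\ell_t+H.$$
Combining this with (9), (8) and (6) proves the first bound.

The argument made no use of the agent's behavior after stage $T$, and it applies from any initial history. It therefore applies to each interval between restarts, complete or not. Summing $2\sqrt{Hr2^j\ln r}+H$ over $0\le j\le\log_2T$ proves the second bound. □

## Appendix B. Proof of Results on Expected Utility

### B.1 Preliminary Analysis

We work in the setting of Definition 2. A *phase* is a maximal interval of stages in which the agent uses the same action. An expert is *new* at $h_t$ if following it would begin a phase at stage $t$. At every history, at least $r-1$ experts are new.

Let $\overline{\mathrm{Reg}}_T$ be the average of $\mathrm{Reg}_T(e)$ over $e$. A consistent strategy has $\limsup_T\overline{\mathrm{Reg}}_T/T\le0$ in every environment. Note also that $\mathrm E\,V^\pi(h_t)=\mathrm E\,U(x_{t:})$.

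For a finite word $p$ and a stream $y$, define
$$U^+(p)=\sup_{y'\in\Omega}U(py'),\qquad \bar U(y)=\lim_{n\to\infty}U^+(y_{1:n}).$$
The sequence in the limit is nonincreasing. The function $\bar U$ is Borel, and $\bar U\ge U$.

Fix a strategy $\pi$. Let $\mathrm P_z$ be the law of its actions when the outcomes are $z$ regardless of what it does. For $n<N\le M$, let $E(n,N,M)$ be the event that the phase containing stage $M$ begins in $(n,N]$. Its probability under $\mathrm P_z$ depends only on $z_{1:M}$.

The first lemma says that an agent is unlikely to make a permanent commitment late.

**Lemma 9** *For every $z$ and $\epsilon>0$, there is an $n_0$ with the following property. If $N>n\ge n_0$, then $\mathrm P_z(E(n,N,M))<\epsilon$ for all sufficiently large $M$.*

**Proof** As $M$ grows, $E(n,N,M)$ decreases to the event that an infinite phase begins in $(n,N]$. There is at most one infinite phase. Hence the probability that one begins after stage $n$ tends to $0$ as $n\to\infty$. □

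A new expert that takes over does make a permanent commitment. The environment can therefore use late commitments as a password that new experts always supply and the agent rarely does.

**Lemma 10** *Let $\pi$ be consistent for $r$ experts, and let $z$ be a stream. Let $n_k<N_k\le M_k\le n_{k+1}$ for all $k$, with $n_k/N_k\to0$. Put $E_k=E(n_k,N_k,M_k)$, and suppose that $\sum_k\mathrm P_z(E_k)\le1/r$. Then*
$$\limsup_{k\to\infty}\frac1{N_k}\sum_{t=1}^{N_k}\big[U^+(z_{t:M_k})-U(z_{t:})\big]\le\frac4r.$$

**Proof** Let the environment output $z$ until one of the events $E_k$ occurs. Suppose that the first to occur is $E_k$, and that the phase containing $M_k$ began at stage $s$. From stage $M_k+1$ on, the environment ignores the actions and outputs a fixed stream $y$ with
$$U(z_{s:M_k}y)\ge U^+(z_{s:M_k})-1/r.$$

Under $\pi$, no $E_k$ occurs with probability at least $1-1/r$. Therefore $\mathrm E\,V^\pi(h_t)\le U(z_{t:})+1/r$ for all $t$.

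Let $n_k<t\le N_k$. If none of $E_1,\dots,E_{k-1}$ has occurred, a takeover by a new expert at stage $t$ causes $E_k$ to occur with $s=t$. Hence
$$\mathrm E\,\frac1r\sum_eV^e(h_t)\ge U^+(z_{t:M_k})-\frac3r.$$
The stages $t\le n_k$ cost at most $2$ each in the comparison, so
$$\overline{\mathrm{Reg}}_{N_k}\ge\sum_{t=1}^{N_k}\big[U^+(z_{t:M_k})-U(z_{t:})\big]-\frac{4N_k}r-2n_k.$$
The lemma follows from consistency. □

The next lemma replaces continuity. On average along a stream, changes in the remote future can neither raise $U$ nor lower $\bar U$.

**Lemma 11** *If $U$ is learnable, then for all streams $z$ and $y$:*

*(a)* $\displaystyle\lim_{N\to\infty}\frac1N\sum_{t=1}^N\big[\bar U(z_{t:})-U(z_{t:})\big]=0$;

*(b)* $\displaystyle\limsup_{N\to\infty}\ \limsup_{M\to\infty}\ \frac1N\sum_{t=1}^N\big[\bar U(z_{t:})-\bar U(z_{t:M}\,y)\big]\le0$.

**Proof** In each part, suppose that the upper limit exceeds some $c>0$. Take $r>4/c$ and a strategy that is consistent for $r$ experts.

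(a) We choose $n_k,N_k,M_k$ inductively. First take $n_k\ge M_{k-1}$ large enough for Lemma 9 with $\epsilon=2^{-k}/r$. Then take $N_k>kn_k$ such that the average in (a) exceeds $c$ at $N=N_k$. Finally take $M_k\ge N_k$ with $\mathrm P_z(E_k)<2^{-k}/r$. Since $U^+(z_{t:M_k})\ge\bar U(z_{t:})$, this contradicts Lemma 10.

(b) We construct a stream $\zeta$ as the limit of words $q_0,q_1,\dots$, each extending the previous one. Let $q_0$ be empty. Given $q_{k-1}$, of length $l$, proceed as follows.

1. Take $n_k\ge l$ large enough for Lemma 9, applied to the stream $q_{k-1}z$ with $\epsilon=2^{-k}/r$.
2. Take $N>kn_k$ such that the inner upper limit in (b) exceeds $c$.
3. Take $M\ge N$ such that the average in (b) exceeds $c$ and $\mathrm P_{q_{k-1}z}(E(n_k,l+N,l+M))<2^{-k}/r$.
4. Take a prefix $w$ of $y$ so long that
$$\sum_{t=1}^N\big[\bar U(z_{t:})-U^+(z_{t:M}\,w)\big]>cN.\tag{10}$$

Set $q_k=q_{k-1}z_{1:M}w$, $N_k=l+N$ and $M_k=l+M$.

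The streams $\zeta$ and $q_{k-1}z$ agree through stage $M_k$, so $\zeta$ satisfies the hypotheses of Lemma 10. For $1\le t\le N$,
$$U^+(\zeta_{l+t:M_k})\ge\bar U(z_{t:}),\qquad U(\zeta_{l+t:})\le U^+(z_{t:M}\,w).$$
All terms of the sum in Lemma 10 are nonnegative, so (10) shows that this sum exceeds $cN$. Since $N/N_k\to1$, we have a contradiction. □

Let $\mu$ be the law of independent, uniformly distributed outcomes. Integrate Lemma 11(a) over $\mu$, using bounded convergence and shift invariance. This gives $\bar U=U$ almost everywhere, and hence
$$\epsilon_n:=\int\big[U^+(y_{1:n})-U(y)\big]\,d\mu(y)\ \downarrow\ 0.\tag{11}$$

**Lemma 12** *If $U$ is learnable, then for each $x\in X$ there are $u(x)\in\mathbb R$ and $\gamma(x)\ge0$ such that $U(xy)=u(x)+\gamma(x)U(y)$ for $\mu$-almost every $y$.*

**Proof** If $U$ is almost everywhere constant, take $\gamma\equiv0$. Otherwise fix $x$. Let $F$ and $G$ be the functions $U(x\,\cdot)$ and $U$, each with its mean subtracted, viewed in $L^2(\mu)$. Suppose that $F$ is not a nonnegative multiple of $G$.

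The function $F/\|F\|-G/\|G\|$ then has positive inner product with $F$ and negative inner product with $G$. Approximate it by its conditional expectation given finitely many coordinates, and rescale. We obtain a function $f$ of the first $n$ coordinates such that $|f|\le1/2$, $\int f\,d\mu=0$, and
$$\alpha=\int f(y)U(xy)\,d\mu(y)>0,\qquad\beta=-\int f(y)U(y)\,d\mu(y)>0.$$
Let $c=\min(\alpha,\beta)/|X|$. Keeping $f$ fixed, increase $n$ until $4\epsilon_n\le c$.

*The environment.* Divide time into rounds of $n+1$ stages. The first outcome of a round is uniform. If it differs from $x$, the remaining $n$ outcomes are uniform too. If it equals $x$, they have density $1+\theta f$ with respect to the uniform law, and are generated one at a time. The parameter $\theta\in[-1,1]$ is fixed in the second stage of the round, after the action and before the outcome.

A *plan* specifies all parameters not yet fixed, as functions of the preceding outcomes. Let $V^*(h_t)$ be the supremum, over plans, of the expectation of $U(x_{t:})$, given the outcomes and parameters from before stage $t$. Whenever a phase begins at a stage $t$, the environment adopts a plan whose value is at least $V^*(h_t)-1/r$. It uses this plan until the next phase begins. This defines the environment recursively.

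Every new expert has value at least $V^*(h_t)-1/r$. Moreover, $V^\pi(h_t)\le V^*(h_t)$ for every strategy $\pi$. Indeed, once the agent's future random draws are fixed, the parameters are functions of the outcomes, and so they form a plan. The gaps $\Gamma_t=V^*(h_t)-V^\pi(h_t)$ are thus nonnegative, and
$$\overline{\mathrm{Reg}}_T\ge\sum_{t\le T}\mathrm E\,\Gamma_t-\frac{2T}r.\tag{12}$$

*The gap in one round.* Let a round begin at stage $s$. Put $m=\int U\,d\mu$ and $\bar\theta=\mathrm E[\theta\mid x_s=x]$. Consider the plans that use $\theta=1$ or $\theta=-1$ in this round, and $\theta=0$ afterwards. They show that
$$V^*(h_s)\ge m+\frac{\alpha}{|X|},\qquad V^*(h_{s+1})\ge m+\beta\quad\text{if }x_s=x.$$

Under $\pi$, the outcomes of the round have density $1+\bar\theta\,\mathbf 1\{x_s=x\}f(x_{s+1:s+n})$, which is at most $2$. Bounding $U$ by $U^+$ of the outcomes within the round, and using (11), we get
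$$\mathrm E\,U(x_{s:})\le m+\frac{\bar\theta\alpha}{|X|}+2\epsilon_n,\qquad \mathrm E\big[U(x_{s+1:})\mid x_s=x\big]\le m-\bar\theta\beta+2\epsilon_n.$$
Consequently,
$$\mathrm E[\Gamma_s+\Gamma_{s+1}]\ge\frac{(1-\bar\theta)\alpha+(1+\bar\theta)\beta}{|X|}-4\epsilon_n\ge c.$$
By (12), no strategy is consistent when $r>2(n+1)/c$. This contradicts learnability. □

### B.2 Proof of Theorem 5

Take $u$ and $\gamma$ from Lemma 12, with $\gamma\equiv0$ if $U$ is almost everywhere constant. Call a stream $y$ *regular* if $\bar U(y)=U(y)$ and $U(xy)=u(x)+\gamma(x)U(y)$ for all $x$. Almost every stream is regular.

Let $\Omega_0$ be the set of streams $y$ such that $p\,y_{t:}$ is regular for every word $p$ and every $t$. Under $\mu$, the law of $p\,y_{t:}$ is absolutely continuous with respect to $\mu$, so $\mu(\Omega_0)=1$. The set $\Omega_0$ is closed under adding and deleting prefixes. In particular, it is dense.

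We first show that $\gamma<1$. Suppose that $\gamma(x)\ge1$. Then $U$ is not almost everywhere constant, so there are $y,y'\in\Omega_0$ with $U(y')>U(y)$. The differences
$$U(x^ky')-U(x^ky)=\gamma(x)^k\big(U(y')-U(y)\big)$$
are bounded, so $\gamma(x)=1$. The numbers $U(x^ky)=ku(x)+U(y)$ are bounded, so $u(x)=0$. For $z=(x,x,\dots)$, it follows that $\bar U(z)\ge U(y')$, whereas $\bar U(x^ky)=U(y)$ for every $k$. This contradicts Lemma 11(b).

Thus $u$ and $\gamma$ define a discounted sum $D$. Iterating the recursion shows that $\bar U=U=D$ on $\Omega_0$. Since $\Omega_0$ is dense and $D$ is continuous, $D$ takes values in $[0,1]$ and $\bar U\ge D$ everywhere.

Now let $z$ be any stream, and take $y\in\Omega_0$. As $M\to\infty$,
$$\bar U(z_{t:M}\,y)=D(z_{t:M}\,y)\to D(z_{t:}).$$
By Lemma 11(b), the nonnegative function $\bar U-D$ has limiting average $0$ along $z$. By Lemma 11(a), so does $\bar U-U$. Since $|U-D|\le(\bar U-U)+(\bar U-D)$, we obtain (2).

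For uniqueness, integrate (2) over $\mu$. Any discounted sum satisfying (2) equals $U$ almost everywhere, and continuous functions that agree $\mu$-almost everywhere are identical. □

### B.3 Proof of Corollary 6

Sufficiency follows from Theorem 4. Suppose that $U$ is learnable, so that $U=D$ almost everywhere. In case (i), both functions are continuous, so $U=D$. In case (ii), $U$ is almost everywhere constant by Kolmogorov's zero–one law, so $D$ is constant. Since $U(z_{t:})=U(z)$ for all $t$, equation (2) shows that $U(z)$ equals this constant for every $z$. □

## Appendix C. Proof of Theorem 7

Sufficiency is Theorem 4. Let $W$ be weakly continuous and learnable. Write $\delta_y$ for the point mass at $y$, and define
$$U(y)=W(\delta_y),\qquad W_0(\nu)=\int U\,d\nu.$$
The utility $U$ is continuous. By Corollary 6(i), it suffices to prove that $W=W_0$.

Let $\nu$ be the law of a stream made of independent, identically distributed blocks of some length $M$, where the block distribution has full support. Such laws are weakly dense, so it suffices to prove $W(\nu)=W_0(\nu)$ for them. Let $\nu_t$ be the conditional law under $\nu$ of $x_{t:}$ given $x_{1:t-1}$. At the start of each block, $\nu_t=\nu$.

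Fix $\epsilon>0$. Since $\Delta(\Omega)$ is compact, $W$ is uniformly continuous. Hence there are $n$ and $K$ such that
$$|W(\nu')-W(\nu'')|\le\epsilon+K\,d_n(\nu',\nu'')\qquad\text{for all }\nu',\nu'',\tag{13}$$
where $d_n$ is the total variation distance between the laws of the first $n$ outcomes.

*A random environment.* Let $\pi$ be consistent for $r$ experts. Draw an expert $e^*$ uniformly. Independently for each finite word $p$, draw an outcome $\xi(p)$ from the conditional law under $\nu$ of the outcome following $p$.

Given $(e^*,\xi)$, the environment generates $x_t$ in one of two modes:

- In *table mode*, it outputs $\xi(x_{1:t-1})$.
- In *coin mode*, it draws $x_t$ afresh from its conditional law under $\nu$.

Designate one mode as the default; we will use both choices. The default mode is used whenever $a_t\ne e^*$. Throughout a phase of action $e^*$ that begins at stage $s$, the environment uses table mode if $W_0(\nu_s)>W(\nu_s)$, and coin mode otherwise.

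The entries $\xi(p)$ with $p$ of length at least $t-1$ are unused before stage $t$, so they are independent of $(e^*,h_t)$. After averaging over $\xi$, each outcome therefore has its conditional law under $\nu$, whatever the actions are. In particular, the play is independent of $e^*$.

*The regret.* Given $(e^*,h_t)$, using table mode forever has expected value $W_0(\nu_t)$. Using coin mode forever has value $W(\nu_t)$.

Let $V^{\rm def}(h_t)$ be the value of using the default mode forever. Put $g=(W_0-W)^+$ if the default is coin mode, and $g=(W-W_0)^+$ if it is table mode. When $e^*$ is new at $h_t$, the conditional expectation of $V^{e^*}(h_t)-V^{\rm def}(h_t)$ is $g(\nu_t)$. The expert $e^*$ fails to be new with probability at most $1/r$. Hence
$$\mathrm E\big[V^{e^*}(h_t)-V^{\rm def}(h_t)\big]\ge\mathrm E\,g(\nu_t)-\frac2r.$$

In each environment $(e^*,\xi)$, we can couple the outcomes under $\pi$ with those of the default mode until $\pi$ next plays $e^*$. Averaged over histories and environments, the probability that it does so during stages $t,\dots,t+n-1$ is at most $n/r$. By (13),
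$$\mathrm E\big[V^\pi(h_t)-V^{\rm def}(h_t)\big]\le\epsilon+\frac{Kn}r.$$

Since $g\ge0$, and $\nu_t=\nu$ once in every $M$ stages, we conclude that
$$\liminf_{T\to\infty}\ \mathrm E_{e^*,\xi}\,\frac{\mathrm{Reg}_T(e^*)}T\ \ge\ \frac{g(\nu)}M-\epsilon-\frac{Kn+2}r.$$
The integrand is at most $1$, and it is continuous, hence measurable, in $\xi$. By consistency and Fatou's lemma, the left side is at most $0$.

Let $r\to\infty$ and then $\epsilon\to0$. We obtain $g(\nu)=0$ for both choices of the default. Therefore $W(\nu)=W_0(\nu)$. □

## Appendix D. Proof of Theorem 8

Name the actions $0$ and $1$, and set $a_0=0$. Let $\omega(n)$ be the largest difference in utility between two streams that agree in their first $n$ outcomes. By continuity, $\omega(n)\to0$.

**Lemma 13** *The conclusion of Theorem 8 holds if, for some $x\in X$, the functions $1$, $U(x\,\cdot)$ and $U$ are linearly independent.*

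**Proof** Choose streams $y^1,y^2,y^3$ such that the three points $(U(xy^i),U(y^i))$ are affinely independent. For small enough $\delta>0$, there is a linear map $(\alpha,\beta)\mapsto\xi\in\mathbb R^3$ such that
$$\sum_i\xi_i=0,\qquad\sum_i\xi_iU(xy^i)=\delta\alpha,\qquad\sum_i\xi_iU(y^i)=\delta\beta,$$
and such that $|\xi_i|<1/3$ whenever $|\alpha|,|\beta|\le1$. Take $n$ so large that the words $v^i=y^i_{1:n}$ are distinct and $\omega:=\omega(n)\le\delta/24$.

*The environment.* Divide time into rounds of $n+1$ stages. Each round outputs $x$, followed by one of the words $v^i$. By default, the word is chosen uniformly.

Each round has a test stage $d$, which is its first or second stage, and a pair $(\alpha,\beta)$. The round is *triggered* if $a_d\ne a_{d-1}$. In that case $v^i$ has probability $1/3+\xi_i$ instead.

It remains to choose $d$ and $(\alpha,\beta)$. Consider a round that begins at stage $s$, and let $Y$ be a random stream of independent default rounds. For $t\le s+1$, define
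$$J_t=\sum_i\xi_i\,\mathrm E_Y\,U(x_{t:s}\,v^i\,Y),$$
where $x_s=x$ and $x_{s+1:s}$ is empty. Each $J_t$ is a linear function of $(\alpha,\beta)$, determined by the outcomes before the round. Moreover,
$$|J_s-\delta\alpha|\le\omega,\qquad|J_{s+1}-\delta\beta|\le\omega.$$
Write $\sum_{t\le s}J_t=c_1\alpha+c_2\beta$. There are two cases.

- If $c_1-|c_2|\le\delta/4$, take $d=s$ and $(\alpha,\beta)=(1,-\operatorname{sign}c_2)$. Then $J_d\ge\delta-\omega$ and $\sum_{t\le d}J_t\le\delta/4$.
- Otherwise, take $d=s+1$ and $(\alpha,\beta)=(-1,1/4)$. Then $J_d\ge\delta/4-\omega$ and $\sum_{t\le d}J_t\le\omega$.

In both cases,
$$J_d-2\Big(\sum_{t\le d}J_t\Big)^+\ge\frac\delta8.\tag{14}$$

*The regret.* For $k\ge t$, let $Q_t(h_k)$ be the expectation of $U(x_{t:})$ given $h_k$, if no trigger occurs at stage $k$ or later.

A constant expert causes a trigger only if it takes over exactly at a test stage. At such a stage, exactly one of the two experts does so. Thus
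$$V^0(h_t)+V^1(h_t)=2Q_t(h_t)+J_t\,\mathbf 1\{t\text{ is a test stage}\}.$$

Now let $\pi$ be any strategy. Given $h_k$ and $a_k$, the increment $Q_t(h_{k+1})-Q_t(h_k)$ has mean $0$ unless a round is triggered at stage $k$. In that case its mean is the number $J_t$ of that round. Also,
$$\mathrm E\,V^\pi(h_t)\le\mathrm E\,Q_t(h_{T+1})+\omega(T+1-t).$$
Summing over $t\le T$ gives
$$\mathrm{Reg}_T(0)+\mathrm{Reg}_T(1)\ge\mathrm E\sum_{\text{rounds with }d\le T}\Big[J_d-2\cdot\mathbf 1\{\text{triggered}\}\sum_{t\le d}J_t\Big]-2\sum_{k=1}^T\omega(k).$$
By (14), the right side is at least $\frac\delta8\lfloor T/(n+1)\rfloor-o(T)$. □

**Lemma 14** *The conclusion of Theorem 8 holds if $U$ is nonconstant and satisfies (1) with coefficients $\gamma:X\to(-1,1)$, at least one of which is negative.*

**Proof** Let $\gamma(x)=-b<0$. Subtract the constant $U(x,x,\dots)$ from $U$. This changes neither the regret nor $\gamma$, and we now have $|U|\le1$ and $u(x)=0$. Since $U$ is nonconstant, there is an outcome $x'$ with $u(x')\ne0$.

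Divide time into rounds of $M\ge2$ stages. The first $M-1$ outcomes of a round are $x$. Let $a$ and $a'$ be the last two actions of the round. The last outcome is $x'$ with probability $\big(1+\psi(a,a')\operatorname{sign}u(x')\big)/2$, and is $x$ otherwise, where
$$\psi(0,0)=\psi(0,1)=0,\qquad\psi(1,0)=1,\qquad\psi(1,1)=-1.$$

By (1), the utility of the stream starting at position $j$ of a round is $(-b)^{M-j}u(\text{last outcome of the round})$, up to an error of at most $b^{M-1}$. Put
$$\rho=-\sum_{j=1}^{M-1}(-b)^j,\qquad\rho_0=b(1-b),$$
so that $\rho_0\le\rho<1$. Up to an error of at most $2Mb^{M-1}$, the regret of one round against expert $e$ is $\frac12|u(x')|\,\mathrm E\,R_e$, where
$$R_e=-\rho\,\psi(e,e)+\psi(a,e)-(1-\rho)\,\psi(a,a').$$
The possible values are as follows.

| $(a,a')$ | $R_0$ | $R_1$ |
|---|---|---|
| $(0,0)$ or $(0,1)$ | $0$ | $\rho$ |
| $(1,0)$ | $\rho$ | $2\rho-2$ |
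| $(1,1)$ | $2-\rho$ | $0$ |

In every row, $R_0+(\rho_0/4)R_1\ge\rho_0^2/4$. Since $Mb^{M-1}\to0$, we can fix $M$ so large that every round adds at least $|u(x')|\rho_0^2/16$ to $\mathrm{Reg}_T(0)+(\rho_0/4)\mathrm{Reg}_T(1)$, whatever the strategy. □

**Proof of Theorem 8** Constants are discounted sums, so $U$ is nonconstant. If Lemma 13 does not apply, then $U$ satisfies (1) with real coefficients. The oscillation of $U(x^n\,\cdot)$ is then $|\gamma(x)|^n$ times that of $U$, and it is at most $\omega(n)$. Hence $|\gamma(x)|<1$ for all $x$. Since $U$ is not a discounted sum, some $\gamma(x)$ is negative, and Lemma 14 applies. □
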